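# Deterministic One-Pass Wavelet Decompositions of Unordered Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that a near-best $B$-term wavelet representation can be computed in one pass and small space without randomness, provided each entry of the signal arrives at most once. The order of arrival is arbitrary. For $N$ polynomially bounded integers and any fixed orthonormal wavelet with a finite filter, our algorithms return $B$ terms whose sum squared error is at most $1+\epsilon$ times the optimum, plus an inverse polynomial in $N$. One algorithm keeps $\mathrm{poly}(B,1/\epsilon,\log N)$ bits. Another keeps $B\epsilon^{-4}2^{O(\sqrt{\log N})}$ bits, using a fixed nonexplicit matrix. Decoding takes time polynomial in $N$. In contrast, if entries arrive as sums of positive increments, a deterministic algorithm needs $\Omega(N\log N)$ bits, even for two Haar terms and any constant approximation factor.

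**Index Terms**—Data streams, wavelets, deterministic algorithms, sparse recovery.

## 1 Introduction

Many data feeds deliver finished values in an order that nobody controls. Consider a utility whose meters each report a daily total. The meters are numbered geographically, so the totals form a signal that a few wavelets describe well. The reports, however, reach the collection center whenever the network delivers them. The center would like to maintain a compact description of the signal without storing or sorting the reports.

Gilbert, Kotidis, Muthukrishnan, and Strauss [13] call this an *unordered aggregate* stream. It lies between two other renditions of a signal. When the values arrive in order, they compute the best $B$-term Haar representation exactly and deterministically. In a *cash register* stream, where each value is the sum of scattered increments, they approximate it with random sketches. Their lower bound and their sketching theorem treat the two unordered renditions alike.

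We ask what makes the randomness necessary: the disorder of the items, or the splitting of values into increments. The question matters when a summary is consulted while data is still arriving. The guarantee of a random sketch assumes that the data is independent of its coins, and feedback can break it [15]. A deterministic guarantee holds on every stream.

The answer is that disorder alone does not require randomness. Let OPT be the least sum squared error of a $B$-term representation. For polynomially bounded integer signals and any fixed $c>0$, we achieve error at most $(1+\epsilon)\mathrm{OPT}+N^{-c}$ on every unordered aggregate stream, with the following space bounds.

- For any fixed orthonormal wavelet with a finite filter, such as a Daubechies wavelet, $\epsilon^{-4}\min\{B^6\log^{O(1)}N,\;B\,2^{O(\sqrt{\log N})}\}$ bits suffice (Theorem 7). For fixed $\epsilon$, this is optimal up to a factor $N^{o(1)}$ for every $B$.
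- For the Haar wavelet, $B^4\epsilon^{-4}\log^{O(1)}N$ bits suffice (Theorem 4). This summary can be merged across disjoint parts of a signal. It also accepts changes to an entry if the old and new values are both given.

These bounds use a compressed sensing matrix that is fixed once for all streams. An explicit matrix costs another factor of $B$, up to logarithms. For cash register streams, on the other hand, a deterministic algorithm can save only a constant factor over storing the signal (Theorem 1).

Section 2 reviews earlier work. Sections 3 and 4 describe the stream model and the bases that we treat. Section 5 proves the lower bound, Section 6 gives the algorithms, and Section 7 concludes.

## 2 Related Work

For ordered streams, the exact algorithm of [13] was followed by algorithms for other error measures and for general compactly supported wavelets [14]. For unordered streams, the sketches of [13] capture nearly the best possible energy, provided that energy is a significant part of the total. Error $(1+\epsilon)\mathrm{OPT}$ was obtained in [12]. One can also apply hash-based sketches [5] directly to the wavelet coefficients [9]. These methods for unordered streams are all randomized.

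Deterministic linear summaries are well developed, but they measure error against an $\ell_1$ norm [4], [11], [19]. This is unavoidable. Cohen, Dahmen, and DeVore [8] showed that a fixed linear map needs $\Omega(N)$ rows to give error $O(\mathrm{OPT})$ on all signals, and Ganguly [10] proved a related bound for streams with deletions. Even without deletions, finding $\ell_2$ heavy hitters deterministically takes $\Omega(\sqrt N)$ bits [17]. Theorem 1 adapts this known obstruction to wavelets and positive increments, with a direct proof for streams of polynomial length.

Our main contribution is the upper bounds. We know of no earlier deterministic algorithm that achieves any constant approximation factor in $o(N)$ space on unordered aggregate streams, even for the Haar basis. We avoid the bound of [8] by rounding the entries *before* applying a linear map. This differs from recovery under prescribed nonlinear observations, such as one-bit measurements [6].

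We borrow several tools. The Haar algorithm uses shifted grids [16]. The general algorithm grows a tree in the manner of a q-digest [21]. Its nodes run a regression that abstains at points of high leverage [22] and is refreshed when a determinant doubles [1]. One of our labeling rules is a form of ball carving [3], and the decoder selects among estimates by Lepskii's method [18].

## 3 Data Streams and the Approximation Problem

### 3.1 Stream Renditions

Let $N=2^n$. The signal $a$ has integer entries $a_0,\ldots,a_{N-1}$, of magnitude at most a known bound $A=N^{O(1)}$.

An *unordered aggregate* stream consists of items $(i,a_i)$ in any order, with each position $i$ appearing at most once. Omitted positions have value zero, so every prefix of a stream is again a stream. A *cash register* stream is a sequence of positions, and $a_i$ is the number of occurrences of $i$.

### 3.2 Processing Model

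An algorithm reads the items once. Its *space* is the number of bits that it retains between items. After the stream, a decoder computes the output from these bits, and its workspace is not charged. Our algorithms process an item in time polynomial in their space bounds and decode in time polynomial in $N$, given unit-cost access to the basis.

Let $W$ be the matrix whose rows form an orthonormal basis, and let $w=Wa$. A *$B$-term representation* is a linear combination of at most $B$ rows. A best one, $R^*$, keeps the $B$ entries of $w$ of largest magnitude, and $\mathrm{OPT}=\|a-R^*\|^2$. Norms without subscripts are Euclidean. For a fixed $c>0$, our goal is a $B$-term representation $R$ with

$$\|a-R\|^2\le(1+\epsilon)\,\mathrm{OPT}+N^{-c}.\tag{1}$$

The last term accounts for finite precision. We assume $1/N\le\epsilon\le1$, since for smaller $\epsilon$ our bounds allow the whole signal to be stored.

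We write $\|x\|_{(B)}$ for the Euclidean norm of the $B$ largest entries of $x$ in magnitude. This is a norm, and it is at most $\min\{\|x\|,\sqrt B\|x\|_\infty\}$.

## 4 Background on Wavelet Bases

We need only a few properties of wavelets. For a constant $r$, call an orthonormal basis *$r$-local* if the following hold.

- **(L1)** Each position lies in the support of at most $rn$ basis vectors.
- **(L2)** There are vectors $b_J(i)\in\mathbb R^r$, for dyadic intervals $J$ and $i\in J$, with $b_{\{i\}}(i)=(1,0,\ldots,0)$. Whenever $J$ is a half of $J'$, there is a matrix $H_J$ of operator norm at most 1 with $b_{J'}(i)=H_Jb_J(i)$ for all $i\in J$.
- **(L3)** For each basis vector $\psi$ and each length, all but at most $r$ dyadic intervals $J$ of that length have a vector $u$ with $\|u\|\le1$ and $\psi(i)=\langle u,b_J(i)\rangle$ on $J$.

The usual periodized wavelet basis of an orthonormal filter with $L$ taps is $(L+1)$-local. The Haar basis is the case $L=2$.

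To check this, number the levels so that the scaling vectors of level 0 are the coordinate vectors. The $k$th scaling vector and the $k$th wavelet of level $\ell$ are supported in the cyclic interval $[k2^\ell,(k+L)2^\ell)$. This gives (L1). For $|J|=2^\ell$, let $b_J(i)$ list the values at $i$ of the at most $L$ scaling vectors of level $\ell$ that meet $J$, padded with zeros. Then $H_J$ is a padded submatrix of the low-pass filter matrix, whose rows are orthonormal. This gives (L2). Wavelets above level $\ell$, and the final scaling vector, are unit vectors in the span of the scaling vectors of level $\ell$. Every other wavelet vanishes on all but $L+1$ dyadic intervals of length $2^\ell$. This gives (L3).

Constants in our bounds may depend on $r$, on $c$, and on the exponent in $A=N^{O(1)}$.

## 5 A Foundational Limit

We first show that the restriction to aggregate streams cannot be dropped.

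**Theorem 1.** *Fix $\alpha\ge1$, and take the Haar basis with $B=2$. Suppose a deterministic one-pass algorithm outputs a vector $R$ with $\|a-R\|^2\le\alpha\,\mathrm{OPT}+1$ on every cash register stream of at most $N^9$ items. Then it uses $\Omega(N\log N)$ bits.*

**Proof.** Let the algorithm use $s$ bits, and put $M=N/2$ and $T=M^7$. For $x\in\{0,\ldots,M-1\}^M$, the *batch* $x$ adds $2x_j$ to position $2j$ and $2(M-x_j)$ to position $2j+1$, for every $j$.

Starting from the initial state, repeatedly move to the state reached by the largest number of batches. This gives sets $\mathcal A_1,\ldots,\mathcal A_T$, each of size at least $M^M2^{-s}$, such that all sequences of batches in $\mathcal A_1\times\cdots\times\mathcal A_T$ lead to the same state.

Let $X$ be uniform on $\mathcal A_t$. Let its covariance matrix $\Gamma_t$ have eigenvalues $\nu_1,\ldots,\nu_M$, of which $m_t$ are less than 1. Adding an independent uniform point of the unit cube to $X$ gives a vector of differential entropy $\log|\mathcal A_t|$. A Gaussian has the largest entropy for a given covariance, so

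$$M\log M-s\le\tfrac12\sum_k\log\big(2\pi e(\nu_k+\tfrac1{12})\big)\le(M-m_t)\log M+O(M).$$

In the last step, a term with $\nu_k<1$ is $O(1)$, any other term is at most $\log M+O(1+\nu_k/M^2)$, and $\sum_k\nu_k\le M^3$. Hence $m_t\le m:=(s+O(M))/\log M$.

Let $P_t$ project onto the eigenspaces of $\Gamma_t$ with eigenvalue at least 1. For the coordinate vectors $e_j$ we have $\sum_j\|e_j-P_te_j\|^2=m_t$. So some $j$ satisfies

$$\frac1T\sum_t\|e_j-P_te_j\|\le\sqrt{m/M}.$$

Choose $u_t$ with $\Gamma_tu_t=P_te_j$ and $\|u_t\|\le1$. Independently for each $t$, draw two independent uniform elements $X,X'$ of $\mathcal A_t$. Keep their order with probability $\frac12(1+M^{-3/2}\langle X-X',u_t\rangle)$, and swap them otherwise. The difference of the resulting pair has norm at most $M^{3/2}$ and mean $2M^{-3/2}P_te_j$.

Let $y$ and $y'$ be the sums of the first and second elements of the pairs, and let $Z=y-y'$. Then $\mathbb E\|Z-\mathbb EZ\|^2\le TM^3$. Therefore some outcome has

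$$\|Z-\mu e_j\|\le\xi\mu,\qquad\text{where }\mu=2TM^{-3/2},\quad\xi=\sqrt{m/M}+M^{-1/2}.$$

Append the same suffix to both sequences of batches. For every $k$, it adds $2MT-y_k-y'_k$ to position $2k$ and $y_k+y'_k$ to position $2k+1$. Each stream now has $4M^9\le N^9$ items. At positions $2k$ and $2k+1$, the first signal equals $2MT+Z_k$ and $2MT-Z_k$. The second signal has the signs of $Z_k$ reversed.

The constant vector and the finest wavelet on $\{2j,2j+1\}$ show that both signals have $\mathrm{OPT}\le2\xi^2\mu^2$. The signals are at distance $2\sqrt2\|Z\|$ and receive the same output. Thus

$$\sqrt2(1-\xi)\mu\le\sqrt{2\alpha\xi^2\mu^2+1}.$$

It follows that $\xi=\Omega(1)$, so $m=\Omega(M)$ and $s=\Omega(M\log M)$. □

## 6 Deterministic Streaming Algorithms

### 6.1 Outline of the Method

A Haar vector with support of size $L$ has entries $\pm L^{-1/2}$. Rounding the signal to precision $\Delta=\delta/\sqrt L$ therefore moves its coefficient by at most $\delta$.

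Suppose that $\|a-R\|^2\le D$, and that the rounding sends $a_i$ and $R(i)$ to the *same* number whenever they are close on the scale $\Delta$. The two rounded signals then differ by about $D/\Delta$ in $\ell_1$ norm. Their coefficients at this level differ by about $D/\delta$ in $\ell_1$ norm, with no dependence on $N$. A deterministic linear summary can handle such an error.

The difficulty is that every rounding has jumps. If $R$ lies at a jump, arbitrarily small noise has a large effect, and $R$ is unknown while the items are being rounded. For the Haar basis, $R$ takes few values, so a few shifted grids suffice. For other wavelets, $R$ can take $N$ different values. There we forecast the entries from the stream and place the jumps away from the forecasts.

### 6.2 Details of the Algorithms

#### 6.2.1 Linear Summaries

We use the following known fact.

**Lemma 2.** *For every integer $k\ge1$ there is a matrix $\Psi$ with entries in $\{0,\pm1\}$, with $kn^{O(1)}$ rows and a description of $kn^{O(1)}$ bits, that has the following property. For every $x\in\mathbb R^N$, one can compute from $\Psi x$, in polynomial time, a vector $\hat x$ with $\|\hat x-x\|\le\|x\|_1/\sqrt k$.*

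This is the guarantee of $\ell_1$ minimization for a restricted isometry of order $O(k)$ [4]. After scaling, a matrix with $O(kn)$ rows of $O(kn)$-wise independent signs is such an isometry with positive probability. This follows from the concentration bound of [7] and the net argument of [2]. We fix one good seed. When $k=\Omega(N)$, the identity matrix will do.

#### 6.2.2 From Rounding to Representations

Let $D$ and $\Delta$ be powers of two between $N^{-O(1)}$ and $N^{O(1)}$, with $\Delta^2\le D/B$. An *$(S,K)$-rounder* for $D,\Delta$ is a deterministic procedure with three properties.

1. It answers each item $(i,a_i)$ at once with numbers $\tilde a_i^1,\ldots,\tilde a_i^S$. Each is a multiple of $\Delta$ within $2\Delta$ of $a_i$. At omitted positions we put $\tilde a^\theta_i=0$.
2. It may abort, but only if $\mathrm{OPT}>D$.
3. After the stream, unless it has aborted, it maps any $B$-term representation $R$ to a nonempty set $\Theta$ of indices and a vector $Q$. If $\|a-R\|^2\le D$, then the average $\tilde a$ of the vectors $\tilde a^\theta$, $\theta\in\Theta$, satisfies
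$$\|\tilde a-Q\|_1\le KD/\Delta.\tag{2}$$

The rounder need not remember its answers. Property 3 is useful only when a good $R$ is already known, so the decoder will improve $R$ step by step.

**Lemma 3.** *Suppose a basis satisfies (L1) and has $(S,K)$-rounders using $M_0$ bits for all such $D,\Delta$. Then (1) can be achieved deterministically on unordered aggregate streams with $(M_0+SK^2B\epsilon^{-4})\,n^{O(1)}$ bits.*

**Proof.** Put $\gamma=\epsilon/400$. Let $D$ range over the $O(n)$ powers of two from $D_{\max}\ge2NA^2$ down to $D_{\min}\le N^{-c}$.

*The summary.* Truncate the entries of $W$ toward zero to $O(n)$ bits. We keep enough bits that the resulting matrix $\bar W$ satisfies $\|(W-\bar W)a\|\le\gamma\sqrt{D_{\min}}$ for all signals.

Write $\bar W=W_0+\cdots+W_n$. For $j<n$, the matrix $W_j$ holds the entries of magnitude in $(2^{-j-1},2^{-j}]$, and $W_n$ holds the rest. The rows of $\bar W$ have norm at most 1, so every row of $W_j$ has $\ell_1$ norm at most $2^{j+1}$. By (L1), every column of $W_j$ has $\ell_1$ norm at most $rn2^{-j}$.

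For each $D$, let $\delta$ be the largest power of two not exceeding $\gamma\sqrt{D/B}/(n+1)$. Take $\Psi$ from Lemma 2 with

$$k=\big\lceil(rnKD/\delta^2)^2/B\big\rceil=O(K^2B\epsilon^{-4}n^6).$$

For each $j$, run a rounder with $\Delta=\delta2^{-j}$, and maintain $\Psi W_j\tilde a^\theta$ for every $\theta$. An item adds a multiple of one column of $\Psi W_j$ to this vector. Each counter needs $O(n)$ bits, which gives the space bound.

*One decoding step.* Suppose we hold a $B$-term $R$ with $\|a-R\|^2\le D$. Then $\mathrm{OPT}\le D$, so no rounder for $D$ has aborted. Fix $j$, obtain $\Theta$ and $Q$, and put $x=W_j(\tilde a-Q)$. By linearity we know $\Psi x$, and (2) gives $\|x\|_1\le rnKD/\delta$. Lemma 2 yields $\hat x$ with $\|\hat x-x\|_{(B)}\le\delta\sqrt B$.

We also have $\|W_j(a-\tilde a)\|_\infty\le2^{j+1}\cdot2\Delta=4\delta$. Hence $W_jQ+\hat x$ is within $5\delta\sqrt B$ of $W_ja$ in the norm $\|\cdot\|_{(B)}$. Summing over $j$ gives an estimate $\hat w^D$ with

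$$\|\hat w^D-w\|_{(B)}\le6\gamma\sqrt D.\tag{3}$$

*Keeping $B$ terms.* Suppose $\|\hat w-w\|_{(B)}\le\beta$. Let $U$ and $U^*$ index the $B$ largest entries of $\hat w$ and of $w$. Since $\|\hat w_{U^*\setminus U}\|\le\|\hat w_{U\setminus U^*}\|$, we have

$$\|w_{U^*\setminus U}\|\le\|w_{U\setminus U^*}\|+2\beta.$$

Also $\|w_{U\setminus U^*}\|^2\le\mathrm{OPT}$. The representation with coefficients $\hat w_U$ therefore has error

$$\mathrm{OPT}+\|w_{U^*\setminus U}\|^2-\|w_{U\setminus U^*}\|^2+\|(\hat w-w)_U\|^2\le\mathrm{OPT}+4\beta\sqrt{\mathrm{OPT}}+5\beta^2.$$

If $\beta\le18\gamma\sqrt D$ and $\mathrm{OPT}\le D$, this is at most

$$\mathrm{OPT}+\epsilon D/4.\tag{4}$$

*The decoder.* Start with $R=0$ and $D=D_{\max}$. Compute $\hat w^D$, replace $R$ by the $B$ largest terms of $\hat w^D$, halve $D$, and repeat. Stop after $D_{\min}$, or upon meeting an aborted rounder.

Let $D^*$ be the least value in our range with $D^*\ge2\,\mathrm{OPT}$. Every step with $D\ge D^*$ starts with $\|a-R\|^2\le D$. This holds at $D_{\max}$. If it holds at some $D>D^*$, then $\mathrm{OPT}\le D/4$, and (4) bounds the next error by $D/2$. So (3) holds for all $D\ge D^*$.

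The decoder does not know $D^*$, and later estimates may be wrong. Call a processed value $D$ *acceptable* if

$$\|\hat w^D-\hat w^{D'}\|_{(B)}\le12\gamma\sqrt{D'}\quad\text{for all }D'\ge D.$$

Output the $B$ largest terms of $\hat w^D$ for the least acceptable $D$. By (3), $D^*$ is acceptable, so $D\le D^*$. Comparing with $\hat w^{D^*}$ gives $\|\hat w^D-w\|_{(B)}\le18\gamma\sqrt{D^*}$. Finally, $D^*\le\max\{4\,\mathrm{OPT},D_{\min}\}$, so (4) applied at $D^*$ gives (1). □

#### 6.2.3 The Haar Basis

**Theorem 4.** *For the Haar basis, a deterministic one-pass algorithm achieves (1) on every unordered aggregate stream of polynomially bounded integers, using $B^4\epsilon^{-4}\log^{O(1)}N$ bits. Its summary is a sum $\sum_i\Phi(i,a_i)$ for a fixed vector-valued function $\Phi$ with $\Phi(i,0)=0$.*

**Proof.** A $B$-term Haar representation takes at most $3B+1$ values. Put $S=2(3B+1)$ and $\eta=\Delta/(2S)$. For $\theta=1,\ldots,S$, the rounder answers $g_\theta(a_i)$, where

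$$g_\theta(x)=\Delta\big\lfloor x/\Delta+(\theta-1)/S\big\rfloor.$$

Note that $g_\theta(0)=0$. All jumps of these functions lie on the grid $(\Delta/S)\mathbb Z$, and each grid point is a jump of exactly one of them.

Given $R$, let $\Theta$ contain those $\theta$ for which every jump of $g_\theta$ is at distance at least $\eta$ from every value of $R$. Each value excludes at most one $\theta$, so $|\Theta|\ge S/2$. Let $g$ be the average of $g_\theta$ over $\Theta$, and put $Q(i)=g(R(i))$.

Let $d_i=|a_i-R(i)|$. If $d_i<\eta$, then $g(a_i)=Q(i)$. Otherwise, at most $d_iS/\Delta+1$ jumps of $g$ separate $a_i$ from $R(i)$, and each has height at most $2\Delta/S$. In that case

$$|g(a_i)-Q(i)|\le2d_i+4\eta\le6d_i^2/\eta.$$

Summing over $i$ gives (2) with $K=12S$. The rounder has no memory, so Lemma 3 and its construction give both claims. □

Summaries of disjoint parts of a signal can thus be added. A change of $a_i$ from $x$ to $x'$ is handled by adding $\Phi(i,x')-\Phi(i,x)$. In particular, the obstruction of Theorem 1 disappears if each increment comes with the running total at its position.

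#### 6.2.4 The Forecast Tree

Now consider any $r$-local basis. Fix $D$ and $\Delta$, a margin $\eta\le\Delta/4$, and a fanout $F=2^f$. Put

$$\tau=D/B,\qquad\kappa=\eta^2/(4\tau)\le1,\qquad h=\lceil n/f\rceil+1.$$

The root of the tree is the whole domain and has depth 1. The children of an interval are its $F$ equal parts, or its single positions if it is shorter than $F$. Single positions have no children. The depth is at most $h$.

**Features.** Round the entries of the matrices $H_J$ to $O(n)$ bits, and define vectors $\bar b_J(i)$ from the rounded matrices by the recurrence in (L2). Put $\phi_J(i)=\Lambda\bar b_J(i)$ for a large $\Lambda=N^{O(1)}$. These vectors have $n^{O(1)}$ bits. For $J\subseteq J'$, one linear map sends $\phi_J(i)$ to $\phi_{J'}(i)$ for all $i\in J$.

Call $J$ *clean* if the identity in (L3) holds on $J$ for all basis vectors used by $R^*$. At most $rhB$ nodes are not clean. On a clean $J$ we have $R^*(i)=\langle v,b_J(i)\rangle$ with $\|v\|\le NA$. The $H_J$ are contractions, so $\|b_J(i)-\bar b_J(i)\|$ can be made smaller than any inverse polynomial in $N$. We choose the precision and $\Lambda$ so that $u=v/\Lambda$ always satisfies

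$$\|u\|^2+2\sum_{i\in J}\big(R^*(i)-\langle u,\phi_J(i)\rangle\big)^2\le\tau/2.\tag{5}$$

**Growth.** Initially only the root exists, and it is *open*. Each item goes to the unique open node containing its position. A node $J$ stores the coefficients of the quadratic

$$E(u)=\|u\|^2+\sum_i\big(a_i-\langle u,\phi_J(i)\rangle\big)^2,$$

where the sum is over the items it has received. Let $\hat u$ be the minimizer, and let $G=I+\sum_i\phi_J(i)\phi_J(i)^T$. Then

$$E(u)=E(\hat u)+(u-\hat u)^TG(u-\hat u).$$

A node saves a *snapshot* $(G,\hat u)$ when it is created. After each item, it acts as follows.

- If $E(\hat u)>\tau$, it *closes*. Its children are created, open and empty.
- Otherwise, if $\det G$ has at least doubled since the last snapshot, it saves a new one.

Since $1\le\det G\le N^{O(1)}$, a node has $O(n)$ snapshots, whatever the value of $\eta$. We abort if more than $(rh+4)B$ nodes close. The tree thus has $O(FhB)$ nodes and occupies $FhBn^{O(1)}$ bits.

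**Forecasts.** A snapshot $(G,\hat u)$ of $J$ *covers* $i\in J$ if $\phi_J(i)^TG^{-1}\phi_J(i)\le\kappa$. The *forecast* of $J$ at $i$ is $\langle\hat u,\phi_J(i)\rangle$ for the earliest snapshot covering $i$. It is 0 if there is no such snapshot. Once $i$ is covered or $J$ is closed, this forecast never changes.

An item is *ordinary* if, on arrival, its position is already covered at its node and its value is within $\eta$ of the forecast. Otherwise it is *exceptional*.

**Lemma 5.** *If $\mathrm{OPT}\le D$, the tree does not abort, and $O(FhnD/\eta^2)$ items are exceptional.*

**Proof.** Suppose a clean node closes. Evaluating $E$ at the vector in (5) gives

$$\tau<\tau/2+2\sum_i(a_i-R^*(i))^2,$$

summed over the items of the node. These items contribute more than $\tau/4$ to OPT. Each item goes to one node, so at most $4D/\tau=4B$ clean nodes close. Hence the tree does not abort.

Now fix any node, and set aside the item that closes it, if there is one. Let $u^*$ minimize the quadratic $E$ of its remaining items, so that $E(u^*)\le\tau$. The quadratic at any snapshot is pointwise at most $E$. Every snapshot therefore satisfies $(u^*-\hat u)^TG(u^*-\hat u)\le\tau$.

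By Cauchy–Schwarz, the forecast at a covered position is within $\sqrt{\tau\kappa}=\eta/2$ of $\langle u^*,\phi_J(i)\rangle$. A covered exceptional item thus contributes more than $\eta^2/4$ to $E(u^*)$. There are at most $1/\kappa$ such items.

Next consider an uncovered item. Let $G$ be the matrix just before it arrives, and let $G'$ be the matrix of the last snapshot. Since $G\succeq G'$ and $\det G<2\det G'$, we have $G\preceq2G'$. The item multiplies $\det G$ by

$$1+\phi_J(i)^TG^{-1}\phi_J(i)>1+\kappa/2.$$

This can happen $O(n/\kappa)$ times. Each of the $O(FhB)$ nodes therefore has $O(n\tau/\eta^2)$ exceptional items. □

#### 6.2.5 Labeling the Forecasts

The *list* of a position $i$ is $p_0,p_1,p_2,\ldots$, where $p_0=0$ and $p_t$ is the forecast at $i$ of the existing node of depth $t$ containing $i$. The decoder can compute every final list. It does not know which node received a given item, because it does not know when the item arrived. We therefore round nearby forecasts to the same number, so that the arrival time becomes irrelevant.

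A *labeling rule* assigns to $p_t$ a label $\lambda_t$ that depends only on $p_0,\ldots,p_t$. We require $\lambda_0=0$ and $|\lambda_t-p_t|\le\Delta/2$. The rule is *consistent* on a list if $|p_s-p_t|\le4\eta$ implies $\lambda_s=\lambda_t$.

**Lemma 6.** *Suppose we have $S$ labeling rules such that, whenever the tree does not abort, one of them is consistent on the final lists of all positions. Then there is an $(S,K)$-rounder with $K=O(Fhn\,\Delta^2/\eta^2)$ that uses $FhBn^{O(1)}$ bits.*

**Proof.** Write $[x]=\Delta\lfloor x/\Delta\rfloor$. Under each rule, answer an ordinary item received at depth $t$ with $[\lambda_t]$, and answer an exceptional item with $[a_i]$. Both answers are within $2\Delta$ of $a_i$. For an ordinary item, the forecasts $p_0,\ldots,p_t$ are already final. We regard an omitted position as an ordinary item of depth 0.

After the stream, inspect all lists to find a consistent rule $\theta$, and put $\Theta=\{\theta\}$. Given $R$, let $Q(i)=[\lambda_s]$ for the first $s$ with $|p_s-R(i)|\le2\eta$. If there is no such $s$, let $Q(i)=[R(i)]$. In both cases $|Q(i)-R(i)|\le2\Delta$.

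Suppose $\|a-R\|^2\le D$. Let $i$ be ordinary at depth $t$, with $|a_i-R(i)|\le\eta$. Then $|p_t-R(i)|\le2\eta$, so $s$ exists and $|p_s-p_t|\le4\eta$. Consistency gives $\tilde a_i=Q(i)$.

By Lemma 5, the number of remaining positions is $m=O(FhnD/\eta^2)$. At each of them, $|\tilde a_i-Q(i)|\le|a_i-R(i)|+4\Delta$. Hence

$$\|\tilde a-Q\|_1\le\sqrt{mD}+4\Delta m\le D/\Delta+5\Delta m,$$

which is (2). □

We can now prove the main result.

**Theorem 7.** *Fix $r$ and an $r$-local orthonormal basis, for example the periodized basis of a fixed finite orthonormal wavelet filter. A deterministic one-pass algorithm achieves (1) on every unordered aggregate stream of polynomially bounded integers, using*

$$\epsilon^{-4}\cdot\min\Big\{B\,2^{O(\sqrt{\log N})},\;B^6\log^{O(1)}N\Big\}$$

*bits.*

**Proof.** We give one construction for each bound.

*A single rule on a shallow tree.* Take $f=\lceil\sqrt n\rceil$, so that $h\le\sqrt n+2$. Put $\rho_t=\Delta2^{-t-1}$ and $\eta=\rho_h/4$. If some earlier forecast is within $\rho_t$ of $p_t$, give $p_t$ the label of the first such forecast. Otherwise put $\lambda_t=p_t$. By induction, $|\lambda_t-p_t|\le\rho_1+\cdots+\rho_t<\Delta/2$.

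We claim that, among $p_0,\ldots,p_t$, forecasts with different labels are more than $\rho_t$ apart. Assume this for $t-1$. If $p_t$ copies no label, the claim is immediate. Suppose it copies the label of $p_s$. Any earlier forecast with a different label is more than $\rho_{t-1}=2\rho_t$ from $p_s$, and so more than $\rho_t$ from $p_t$. This proves the claim.

Since $4\eta=\rho_h$, the rule is consistent on every list. Lemma 6 applies with $S=1$ and $K=O(Fhn4^h)=2^{O(\sqrt n)}$. Lemma 3 then gives the first bound.

*Many rules on a binary tree.* Take $F=2$ and $h=n+1$. We will label a forecast by the first forecast within some radius of it. The actual distances vary with the position and may come close to every available radius. We therefore replace them by surrogates that keep close distances close, but take few values over the whole domain.

For $s\le t$, put

$$x_{s,t}=\min\big\{1,\max\{0,\;4|p_t-p_s|/\Delta-1\}\big\}.$$

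For each $s$, build a piecewise linear function $\sigma_s$ on $[0,1]$. Start with the knots $\sigma_s(0)=0$ and $\sigma_s(1)=1$, and process $x=x_{s,s+1},x_{s,s+2},\ldots$ in turn. If $x$ is already a knot, do nothing. Otherwise let $x^-<x<x^+$ be the neighboring knots, and let $z=(x-x^-)/(x^+-x^-)$. Round $z$ to a multiple $z'$ of $1/(2h)$, downward if $z\le1/2$ and upward otherwise. Add the knot

$$\sigma_s(x)=(1-z')\sigma_s(x^-)+z'\sigma_s(x^+).$$

Put $y_{s,t}=\sigma_s(x_{s,t})$. Values at knots never change, so $y_{s,t}$ depends only on $p_0,\ldots,p_t$.

An insertion splits a segment in two and multiplies its slope by $z'/z$ and $(1-z')/(1-z)$. Both factors lie in $[0,1+1/h]$. There are at most $h$ insertions, so all slopes lie in $[0,3]$. Thus, for $t,t'\ge s$,

$$|y_{s,t}-y_{s,t'}|\le12\,|p_t-p_{t'}|/\Delta.\tag{6}$$

We next count the values of $y_{s,t}$ over all final lists. Group the positions by the deepest existing node $J$ that contains them. There are $O(Bn)$ groups. Within a group, put $v=\phi_J(i)\in\mathbb R^r$. The features of all ancestors of $J$ are linear functions of $v$. Consequently:

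- Every forecast equals one of $O(n^2)$ linear forms in $v$, namely zero or the form of a snapshot on the path to $J$. The signs of the $O(n^2)$ quadratic covering conditions decide which form it equals.
- Every $x_{s,t}$ equals a member of a set $\mathcal F$ of $O(n^4)$ affine forms. These are $0$, $1$, and $4(\ell-\ell')/\Delta-1$ for ordered pairs $\ell,\ell'$ of the linear forms. The signs of differences of members of $\mathcal F$ then decide which member it equals, and also the order of the knots.
- Every $z'$ is then decided by the signs of the forms $2h(x-x^-)-j(x^+-x^-)$, where $x,x^-,x^+\in\mathcal F$ and $0\le j\le2h$.

The array $(y_{s,t})$ depends only on the order of the knots and on the numbers $z'$. It is therefore determined by the signs of $n^{O(1)}$ polynomials of degree at most 2 in $v$.

By the theorem of Warren [23], in the form that allows zeros [20], any $P\ge r$ such polynomials in $r$ variables realize $O(P)^r$ vectors of signs in $\{-,0,+\}^P$. So each group has $n^{O(r)}$ arrays, each with $O(n^2)$ entries. We can thus fix in advance an integer $S=Bn^{O(r)}$ that exceeds the total number of distinct values $y_{s,t}$. This bound does not depend on $\eta$, so we may now put

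$$\eta=\Delta/(100(S+1)).$$

For $\theta=1,\ldots,S$, rule $\theta$ puts $\lambda_t=p_s$ for the least $s\le t$ with $y_{s,t}<\theta/(S+1)$. Such an $s$ exists because $y_{t,t}=0$. For this $s$ we have $x_{s,t}<1$, so $|\lambda_t-p_t|<\Delta/2$. Hence each $\theta$ defines a labeling rule.

A value $y_{s,t}$ is at distance less than $1/(2(S+1))$ from at most one threshold $\theta/(S+1)$. Some threshold therefore has no value that close, on any list. Fix such a $\theta$, and let $t<t'$ satisfy $|p_t-p_{t'}|\le4\eta$. By (6), for every $s\le t$, the numbers $y_{s,t}$ and $y_{s,t'}$ differ by at most $0.48/(S+1)$. They lie on the same side of the threshold, so $t$ and $t'$ select the same $s$. Thus rule $\theta$ is consistent on all lists.

Lemma 6 applies with $K=O(n^2S^2)$. Lemma 3 gives space $S^5B\epsilon^{-4}n^{O(1)}=B^6\epsilon^{-4}n^{O(r)}$, which is the second bound. □

#### 6.2.6 Discussion

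The only nonexplicit object in the algorithms is the matrix of Lemma 2, and we used only the bound $\|\hat x-x\|_{(B)}\le\|x\|_1/\sqrt k$. The explicit Reed–Solomon matrices of [19] give $\|\hat x-x\|_\infty\le\|x\|_1/\sqrt{kB}$ with $O(kBn^2)$ rows, which implies this bound. Substituting them multiplies the space by at most $B\log^{O(1)}N$.

The first bound in Theorem 7 is nearly optimal for fixed $\epsilon$. By (L1), every signal supported on $\lfloor B/(rn)\rfloor$ given positions has $\mathrm{OPT}=0$. An algorithm achieving (1) must distinguish all such signals with entries in $\{0,3\}$. It therefore needs at least $\lfloor B/(rn)\rfloor$ bits.

There is no conflict with the lower bound of [13] for unordered aggregate streams. That bound concerns estimating a coefficient to within a factor of 2, even when the coefficient is negligible compared with $\sqrt{\mathrm{OPT}}$.

## 7 Conclusions

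For deterministic wavelet approximation, the two unordered renditions of [13] differ exponentially. With two Haar terms and constant $\epsilon$, aggregate streams need only polylogarithmic space, while cash register streams need $\Omega(N\log N)$ bits. The reason is that a complete value can be rounded when it arrives, and consistent rounding turns a bound on squared error into a bound on $\ell_1$ error.

We have not optimized the exponents or tested the algorithms on data. Two questions remain open. The first is whether $B\cdot\mathrm{poly}(1/\epsilon,\log N)$ bits suffice, as they do for randomized sketches. The second is whether some form of locality is needed, or whether every orthonormal basis admits a small deterministic summary.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved Algorithms for Linear Stochastic Bandits," *Proc. NIPS,* 2011.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A Simple Proof of the Restricted Isometry Property for Random Matrices," *Constructive Approximation,* vol. 28, 2008.

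[3] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation Algorithms for the 0-Extension Problem," *Proc. ACM-SIAM SODA,* 2001.

[4] E. Candès, J. Romberg, and T. Tao, "Stable Signal Recovery from Incomplete and Inaccurate Measurements," *Comm. Pure and Applied Math.,* vol. 59, 2006.

[5] M. Charikar, K. Chen, and M. Farach-Colton, "Finding Frequent Items in Data Streams," *Proc. ICALP,* 2002.

[6] J. Chen and A. Maleki, "Instance Optimal Sparse Recovery from Nonlinear Observations: A Unified Framework," arXiv:2609.02120, 2026.

[7] K. Clarkson and D. Woodruff, "Numerical Linear Algebra in the Streaming Model," *Proc. ACM STOC,* 2009.

[8] A. Cohen, W. Dahmen, and R. DeVore, "Compressed Sensing and Best $k$-Term Approximation," *J. Amer. Math. Soc.,* vol. 22, 2009.

[9] G. Cormode, M. Garofalakis, and D. Sacharidis, "Fast Approximate Wavelet Tracking on Streams," *Proc. EDBT,* 2006.

[10] S. Ganguly, "Deterministically Estimating Data Stream Frequencies," *Proc. COCOA,* 2009.

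[11] S. Ganguly and A. Majumder, "CR-precis: A Deterministic Summary Structure for Update Data Streams," arXiv:cs/0609032, 2006.

[12] A. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. Strauss, "Fast, Small-Space Algorithms for Approximate Histogram Maintenance," *Proc. ACM STOC,* 2002.

[13] A. Gilbert, Y. Kotidis, S. Muthukrishnan, and M. Strauss, "One-Pass Wavelet Decompositions of Data Streams," *IEEE Trans. Knowledge and Data Eng.,* vol. 15, no. 3, 2003.

[14] S. Guha and B. Harb, "Approximation Algorithms for Wavelet Transform Coding of Data Streams," arXiv:cs/0604097, 2006.

[15] M. Hardt and D. Woodruff, "How Robust Are Linear Sketches to Adaptive Inputs?" *Proc. ACM STOC,* 2013.

[16] D. Hochbaum and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *J. ACM,* vol. 32, 1985.

[17] A. Kamath, E. Price, and D. Woodruff, "A Simple Proof of a New Set Disjointness with Applications to Data Streams," arXiv:2105.11338, 2021.

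[18] O. Lepskii, "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications,* vol. 35, 1990.

[19] J. Nelson, H. Nguyễn, and D. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," arXiv:1206.5725, 2012.

[20] R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials," *C. R. Acad. Sci. Paris,* vol. 316, 1993.

[21] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, "Medians and Beyond: New Aggregation Techniques for Sensor Networks," *Proc. ACM SenSys,* 2004.

[22] A. Strehl and M. Littman, "Online Linear Regression and Its Application to Model-Based Reinforcement Learning," *Proc. NIPS,* 2007.

[23] H. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," *Trans. Amer. Math. Soc.,* vol. 133, 1968.
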